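\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\T{{\mathrm{\scriptstyle T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\title{Limits to shrinking full-rank characteristics of precision matrix estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Molstad and Rothman estimate a $p\times p$ precision matrix $\Omega_*$ by penalizing the $L_1$ norm of a characteristic $A\Omega B$, and bound the error when $A$ and $B$ have rank $p$. We study how far their two bounds can be improved. The bound for known $A$ and $B$ is false under its stated assumption of coordinatewise sub-Gaussian tails. For square, well-conditioned $A$ and $B$, we find the minimax rate that replaces it, provided this rate tends to zero. Suppose that $A\Omega_*B$ has at most $g$ nonzero entries, $g\ge2p$, and that the columns of $A^{-1}$ and rows of $B^{-1}$ have $L_1$ norm at most $\kappa$. The worst-case squared Frobenius rate is $g\kappa^2\log(e\kappa)\log p/n$ when $g\kappa^2\le p^{2-\eta}$, and reaches the unstructured rate $p^2/n$ at $g\kappa^2=p^2$. The penalized estimator attains it after retuning. In contrast, the additional term for estimated $A$ and $B$ is too large. For normal data and nonrandom, square, well-conditioned plug-in matrices, under growth conditions, we reduce this term by a factor of order at least $p^{1/2}$ and show that no tuning parameter does better. The resulting rate is minimax for the characteristic. For $\Omega_*$ itself, another estimator reduces the term by a further factor $p^{1/2}$, which is optimal.
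\end{abstract}

\section{Introduction}
Many predictive models involve a precision matrix $\Omega_*$ only through a product $A\Omega_*B$, where $A\in\mathbb R^{a\times p}$ and $B\in\mathbb R^{p\times b}$. To exploit sparsity of this characteristic, Molstad and Rothman (2018) proposed the estimator
\begin{equation}\label{est}
\hat\Omega=\argmin_{\Omega\in\mathbb S_+^p}\left\{\tr(S\Omega)-\log\det(\Omega)+\lambda|A\Omega B|_1\right\}.
\end{equation}
Here $S$ is the sample covariance matrix, $\lambda>0$, $\mathbb S_+^p$ is the positive definite cone, and $|M|_1=\sum_{i,j}|M_{ij}|$. As in their theory, we take the shrinkage target to be zero. Their first theorem extends the rate of Rothman et al.\ (2008) from $A=B=I_p$ to matrices of rank $p$. Their second adds a term for the error in plug-in estimates of $A$ and $B$. Neither comes with a lower bound.

Minimax rates are known when the covariance or precision matrix is itself sparse (Rigollet and Tsybakov, 2012; Cai et al., 2016). Two features of \eqref{est} are absent from those problems. First, the tail condition concerns the original variables, whereas the sparsity concerns linear combinations of them. The gap between marginal and joint sub-Gaussianity is well known (Vershynin, 2018, \S3.4), but in the sparse problems studied by Kuchibhotla and Chakrabortty (2022), marginal conditions generally retain the usual rates. Second, the matrices that define the sparsity may be known only approximately.

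We determine the cost of each feature when $A$ and $B$ are square and well conditioned. The first can remove the whole benefit of sparsity, for every estimator, so the bounds of Molstad and Rothman (2018) cannot hold as stated. The second, which we treat for normal data and nonrandom plug-in matrices, costs polynomially less than their bound allows. Both results concern regimes in which the Frobenius error tends to zero. We also give corrected upper bounds for general $A$ and $B$ of rank $p$.

\section{Proposed counterexample}\label{sec:example}
Let $X_1,\dots,X_n$ be independent copies of a mean-zero vector $X$ with covariance $\Sigma_*=\Omega_*^{-1}$, and let $S=n^{-1}\sum_iX_iX_i^\T$. Limits are taken as $n,p\to\infty$. Write $\Theta_*=A\Omega_*B$, let $\mathcal G$ be its support, and put
\[
\lambda_0=\Big(\frac{\log p}{n}\Big)^{1/2},\qquad
\xi=\sup_{M=M^\T\ne0}\frac{|[AMB]_{\mathcal G}|_1}{\|M\|_F},
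\]
where $[\cdot]_{\mathcal G}$ sets the entries outside $\mathcal G$ to zero. Fix a constant $K\ge5$. Up to the names of constants, the first three assumptions of Molstad and Rothman (2018) are as follows.

\begin{assumption}\label{a1} The eigenvalues of $\Omega_*$ lie in $[K^{-1},K]$.\end{assumption}
\begin{assumption}\label{a2} The $p$th singular values of $A$ and $B$ are at least $K^{-1}$.\end{assumption}
\begin{assumption}\label{a3} Every coordinate $X^{(j)}$ of $X$ satisfies $E\exp\{(X^{(j)}/K)^2\}\le2$.\end{assumption}

Their Theorem 1 asserts that if $\xi\lambda_0\to0$ and $\lambda$ is a large constant multiple of $\lambda_0$, then
\begin{equation}\label{claim}
\|\hat\Omega-\Omega_*\|_F^2=O_P(\xi^2\lambda_0^2),\qquad |A\hat\Omega B-\Theta_*|_1=O_P(\xi^2\lambda_0).
\end{equation}

Let $p$ be a power of two, and index the coordinates by binary vectors of length $\log_2p$. Let $H_p$ be the Hadamard matrix with entries $(-1)^{x\cdot y}$. Take a uniform index $Y$, a uniform sign $\epsilon$, and standard normal variables $G_x$, all independent, and set
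\begin{equation}\label{example}
X^{(x)}=\epsilon(-1)^{x\cdot Y}|G_x|,\qquad A=B=p^{-1/2}H_p .
\end{equation}
The signs in \eqref{example} are the classical three-wise independent family: any three distinct vectors $(1,x)$ are linearly independent modulo two. Thus any three coordinates of $X$ are independent standard normal variables. Assumptions \ref{a1}--\ref{a3} hold, $\Omega_*=\Theta_*=I_p$, and $\xi^2=p$.

\begin{proposition}\label{prop}
In model \eqref{example}, with probability tending to one,
\[
\inf_{\lambda>0}\|\hat\Omega-\Omega_*\|_F\ge\min\{1/2,\ p/(4n^{1/2})\}.
\]
\end{proposition}

When $n=p^2$, the error therefore stays above $1/4$, although \eqref{claim} says that it is $O_P\{(\log p/p)^{1/2}\}$. The same example contradicts their Theorem 2, on taking the plug-in matrices to be exact. The step that fails is Lemma 3 of their supplement, a tail bound for the entries of $B^+(S-\Sigma_*)A^+$, where $+$ denotes the pseudoinverse. In \eqref{example}, the diagonal entries of this matrix have variance of order $p/n$. Jointly normal data are not affected; see Theorem \ref{general}.

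\section{Statistical properties}
\subsection{Known $A$ and $B$}
We now find the best rate available under Assumption \ref{a3}. Let $\kappa_A$ be the largest $L_1$ norm of a column of $A^+$, and $\kappa_B$ the largest $L_1$ norm of a row of $B^+$, each replaced by one if it is smaller than one.

For $\kappa\ge1$, let $\mathcal P(g,\kappa)$ consist of all choices of $A$, $B$ and the distribution of $X$ such that Assumptions \ref{a1} and \ref{a3} hold, $A$ and $B$ are $p\times p$ with singular values in $[K^{-1},K]$, $\max(\kappa_A,\kappa_B)\le\kappa$, and $\Theta_*$ has at most $g$ nonzero entries. On this class $\xi\le K^2g^{1/2}$. Define
\[
v=\min\Big(\kappa^2,\frac{p^2}g\Big),\quad L=\log\frac{ep^2}{gv},\quad t=\min\{\log(ev),L\},\quad \lambda_*=\Big(\frac{vtL}{n}\Big)^{1/2}.
\]
Below, $K_1$ is a sufficiently large constant and $c$ is a positive constant.

\begin{theorem}\label{known}
Suppose that $2p\le g\le p^2$ and $g\lambda_*^2\to0$.

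(i) There is an orthogonal matrix $U$ such that, with $A^\T=B=U$, all estimators $\bar\Omega$ and $\bar\Theta$ satisfy
\[
\sup\pr\big(\|\bar\Omega-\Omega_*\|_F^2\ge cg\lambda_*^2\big)\ge\tfrac12,\qquad
\sup\pr\big(|\bar\Theta-\Theta_*|_1\ge cg\lambda_*\big)\ge\tfrac12
\]
for large $n$. The suprema are over the members of $\mathcal P(g,\kappa)$ with these $A$ and $B$.

(ii) If $\lambda=K_1\lambda_*$, then uniformly over $\mathcal P(g,\kappa)$,
\[
\|\hat\Omega-\Omega_*\|_F^2=O_P(g\lambda_*^2),\qquad |A\hat\Omega B-\Theta_*|_1=O_P(g\lambda_*).
\]
\end{theorem}

The bounds match, including both logarithms. Evaluating $\lambda_*$ gives the following cases.

\begin{corol}
Under the conditions of Theorem \ref{known}, the minimax rate for the squared Frobenius error over $\mathcal P(g,\kappa)$ is (i) $g\kappa^2\log(e\kappa)\log p/n$ if $g\kappa^2\le p^{2-\eta}$ for a fixed $\eta>0$, and (ii) $p^2/n$ if $g\kappa^2\ge p^2$.
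\end{corol}

In case (i), the rate $g\log p/n$ implied by \eqref{claim} is attainable if and only if $\kappa$ is bounded. In case (ii), the rate is the same as for $g=p^2$, where nothing is assumed sparse. For $\kappa=p^{1/2}$, this already happens with $2p$ nonzero entries.

\subsection{Estimated $A$ and $B$}
Let $\tilde\Omega$ be the estimator \eqref{est} computed with plug-in matrices $\hat A$ and $\hat B$, and let $\tilde\Theta=\hat A\tilde\Omega\hat B$. Put $F_A=(\hat A-A)A^+$ and $F_B=B^+(\hat B-B)$. The next condition is Assumption 5 of Molstad and Rothman (2018).

\begin{assumption}\label{a4} For a sequence $\delta\to0$, $|F_A|_1+|F_B|_1=O_P(\delta)$.\end{assumption}

Their Theorem 2 amounts to adding $\delta|\Theta_*|_1\lambda_0$ and $\delta|\Theta_*|_1$ to the two rates in \eqref{claim}. The factor $|\Theta_*|_1$ is at least the sum of the singular values of $\Theta_*$, and hence at least $p/K^3$. We replace it by $\omega$, the largest $L_1$ norm of a single row or column of $\Theta_*$. Let $\kappa_0=\min(\kappa_A,\kappa_B)$ and $\kappa_1=\max(\kappa_A,\kappa_B)$.

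\begin{theorem}\label{general}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, that $\xi\lambda\to0$, and that either

(a) $X$ is multivariate normal and $\lambda\ge K_1\{\log(ab)/n\}^{1/2}$; or

(b) $\lambda\ge K_1\kappa_0\{\log(e\kappa_1)\log(ab)/n\}^{1/2}$ and $\kappa_1^2\log(e\kappa_1)\log(ab)\le n$.

\noindent Then $\omega\le2^{1/2}K\xi$, and
\[
\|\tilde\Omega-\Omega_*\|_F^2=O_P(\xi^2\lambda^2+\delta\omega\lambda),\qquad
|\tilde\Theta-\Theta_*|_1=O_P(\xi^2\lambda+\delta\omega).
\]
\end{theorem}

Here $\hat A$ and $\hat B$ may depend on the sample. When $ab$ is polynomial in $p$, part (a) confirms \eqref{claim} for normal data. Part (b) shows that a polynomial loss requires both $\kappa_A$ and $\kappa_B$ to be large. For example, if $A=I_p$, $b$ is polynomial in $p$ and $\xi^2\log^2p=o(n)$, then \eqref{claim} holds with $\lambda_0$ replaced throughout by $n^{-1/2}\log p$, because $\kappa_1\le Kp^{1/2}$.

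To examine the sharpness of the terms in $\delta$, let $X$ be normal. Let $\hat A$ and $\hat B$ be nonrandom $p\times p$ matrices with singular values in $[K^{-1},K]$; this is also the setting obtained by conditioning on plug-in matrices that are independent of the sample. Let $\mathcal Q(g,\delta)$ consist of the triples $(A,B,\Omega_*)$ such that $A$ and $B$ are invertible, Assumption \ref{a1} holds, $\max(|F_A|_1,|F_B|_1)\le\delta$, and $\Theta_*$ has at most $g$ nonzero entries. Estimators may use $\hat A$, $\hat B$, $g$, $\delta$ and $K$, but not $A$ or $B$. Define
\[
\rho_1=g\lambda_0+\delta p^{1/2},\qquad \rho_2^2=g\lambda_0^2+\delta\lambda_0 .
\]

\begin{theorem}\label{unknown}
Suppose that $g\ge2p$, $g\lambda_0^2\to0$, $\delta\to0$, $n\le p^K$, and $\rho_1/\lambda_0\le p^{2-\eta}$ for a fixed $\eta\in(0,1)$. Uniformly over $\mathcal Q(g,\delta)$:

(i) if $\lambda=K_1\lambda_0$, then $|\tilde\Theta-\Theta_*|_1=O_P(\rho_1)$ and $\|\tilde\Omega-\Omega_*\|_F^2=O_P(\lambda_0\rho_1)$;

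(ii) there is an estimator $\check\Omega$ with $\|\check\Omega-\Omega_*\|_F^2=O_P(\rho_2^2)$.

\noindent When $\hat A=\hat B=I_p$, all three rates are sharp:

(iii) for large $n$, all estimators $\bar\Theta$ and $\bar\Omega$ satisfy
\[
\sup_{\mathcal Q(g,\delta)}\pr\big(|\bar\Theta-\Theta_*|_1\ge c\rho_1\big)\ge\tfrac12,\qquad
\sup_{\mathcal Q(g,\delta)}\pr\big(\|\bar\Omega-\Omega_*\|_F^2\ge c\rho_2^2\big)\ge\tfrac12;
\]

(iv) along a sequence of members of $\mathcal Q(g,\delta)$,
$\pr(\inf_{\lambda>0}\|\tilde\Omega-\Omega_*\|_F^2\ge c\lambda_0\rho_1)\to1$.
\end{theorem}

Thus the fourth root of $\log p/n$ in the Frobenius bound of Molstad and Rothman (2018) is unavoidable, but its coefficient can be reduced. The penalized estimator is minimax for the characteristic, and yet it can be polynomially suboptimal for the precision matrix however it is tuned.

For example, let $g=2p$, $n=p^3$ and $\delta=p^{5/4}\lambda_0$. In units of $\log p/n$, their bound on the squared Frobenius error has order $p^{9/4}$. The actual worst-case error of $\tilde\Omega$ has order $p^{7/4}$, and the minimax error has order $p^{5/4}$. The estimator $\check\Omega$ searches a finite net, and we make no claim about its computational cost.

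\section{Proofs}
\subsection{Notation and cited results}
Let $W=S-\Sigma_*$, let $e_j$ be the $j$th standard basis vector, and let $1(\cdot)$ be the indicator function. Positive constants $c$ and $C$ may change between occurrences and depend only on $K$, $\eta$ and, once it has been chosen, $K_1$. We use three standard results.

\emph{Bernstein's inequality} (Boucheron et al., 2013, Theorem 2.10). Suppose that $E|\zeta|^l\le l!\,\sigma^2\beta^{l-2}/2$ for all integers $l\ge2$. Then the average of $n$ independent copies of $\zeta$ is within $\sigma(2z/n)^{1/2}+\beta z/n$ of $E\zeta$ with probability at least $1-2e^{-z}$.

\emph{Packing} (Massart, 2007, Lemma 4.10). If $q\ge4s$, a set of size $q$ has a family of $M$ subsets of size $s$ whose pairwise symmetric differences have size greater than $s/2$, with $\log M\ge0.233\,s\log(q/s)$.

\emph{Fano's inequality} (Tsybakov, 2009, \S2.7). Suppose that $M\ge16$ and that the Kullback--Leibler divergences satisfy $n\,{\rm KL}(P_j,P_0)\le(\log M)/4$ for $j=1,\dots,M$. If the parameters of $P_1,\dots,P_M$ are at mutual distance at least $2\rho$, then every estimator based on $n$ observations has error at least $\rho$ with probability at least $1/2$ under some $P_j$.

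We also use that, because $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{kl}
{\rm KL}\{N(0,R),N(0,I)\}\le\|R-I\|_F^2/2\qquad\text{if }\|R-I\|_F\le1/2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop}}
Let $U=p^{-1/2}H_p$, which is symmetric and orthogonal, and let $Z=UX$ and $T=USU$. Put $\alpha=E|G_x|=(2/\pi)^{1/2}$. Then
\[
Z^{(y)}=\epsilon\{\alpha p^{1/2}1(Y=y)+\zeta_y\},\qquad
\zeta_y=p^{-1/2}\sum_x(-1)^{x\cdot(y+Y)}(|G_x|-\alpha),
\]
and $E(\zeta_y^4\mid Y)\le C$. Hence $(Z^{(y)})^2-\alpha^2p\,1(Y=y)$ has bounded second moment. Let $n_y$ count the observations with $Y=y$, and put $d_y=pn_y/n-1$. Since $ET_{yy}=1$,
\[
T_{yy}-1=\alpha^2d_y+r_y,\qquad E\sum_yr_y^2\le Cp/n .
\]
Pearson's statistic $(n/p)\sum_yd_y^2$ has mean $p-1$ and variance $2(p-1)(1-1/n)$. Therefore $\|d\|_2=\{1+o_P(1)\}p/n^{1/2}$.

The matrix $U\hat\Omega U$ minimizes $\tr(T\Theta)-\log\det\Theta+\lambda|\Theta|_1$. Its diagonal is positive, so the optimality conditions give $(U\hat\Omega^{-1}U)_{yy}=T_{yy}+\lambda$. As $\sum_yd_y=0$, adding $\lambda$ to every entry of $\alpha^2d$ cannot decrease its norm. Simultaneously for all $\lambda$,
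\[
\|\hat\Omega^{-1}-I\|_F\ge\alpha^2\|d\|_2-\|r\|_2=\{2/\pi+o_P(1)\}p/n^{1/2}.
\]
If $\|\hat\Omega-I\|_F\le1/2$, the left side is at most $2\|\hat\Omega-I\|_F$. The result follows because $1/\pi>1/4$. \qed

\subsection{Proof of Theorem \ref{known}(i)}
We construct clusters of transformed variables that are rarely nonzero, and large when they are nonzero. The Hadamard transform spreads each large value over many coordinates, which preserves Assumption \ref{a3}.

Let $k$ be the power of two with $k\le v<2k$, and put
\[
m=\lfloor p/k\rfloor,\qquad \tau=(1+t)/2,\qquad r=\lceil ke^{1-\tau}\rceil .
\]
Since $1\le v\le p/2$, we have $m\ge2$. Also $\tau\ge1$ and $e^{\tau-1}\le v^{1/2}\le2k$, so $r\le\min(k,2ke^{1-\tau})$.

Let $U$ be block diagonal, with $m$ blocks $k^{-1/2}H_k$ followed by an identity block of size $p-mk$. Its columns have $L_1$ norm at most $k^{1/2}\le\kappa$. For $j=1,\dots,r$, let the cluster $\mathcal I_j$ consist of the $j$th index of each of the $m$ Hadamard blocks.

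\begin{lemma}\label{construct}
Let $D$ be symmetric with zero diagonal, supported on pairs of indices in a common cluster, and with $\|D\|_F\le1/(2\pi)$. There is a mean-zero distribution $P_D$ satisfying Assumptions \ref{a1} and \ref{a3} such that
\[
U^\T\Omega_*U=\Lambda^{1/2}(I+D)\Lambda^{1/2},\qquad {\rm KL}(P_D,P_0)\le\frac{\pi^2\|D\|_F^2}{2k\tau},
\]
where $\Lambda$ is diagonal with diagonal entries at least one.
\end{lemma}

\begin{proof}
Let $\Gamma=(I+D)^{-1}$, let $\Lambda$ be its diagonal part, and let $Q=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$. We have $\Gamma_{ii}\ge1/(I+D)_{ii}=1$, so
\[
\|Q-I\|_F\le\|\Gamma-I\|_F\le2\|D\|_F .
\]
Define $R_{ij}=\sin(\pi Q_{ij}/2)$. Then $R$ has unit diagonal and $\|R-I\|_F\le\pi\|D\|_F\le1/2$, so it is a correlation matrix. The off-diagonal entries of $Q$ and $R$ vanish except within clusters.

Draw $G\sim N(0,R)$. Independently, draw $J\in\{0,\dots,r\}$ with $\pr(J=j)=1/(k\tau)$ for $j\ge1$. Set
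\[
Z^{(i)}=\begin{cases}(k\tau)^{1/2}\,{\rm sign}(G_i)\,1(J=j),&i\in\mathcal I_j,\\ G_i,&i\text{ in no cluster},\end{cases}
\]
and let $P_D$ be the distribution of $X=UZ$. Sheppard's classical formula gives $E\{{\rm sign}(G_i){\rm sign}(G_l)\}=(2/\pi)\arcsin R_{il}=Q_{il}$. Thus $Z$ has mean zero and covariance $Q$. This proves the formula for $\Omega_*$, and Assumption \ref{a1}.

Each block contains exactly one index from each cluster. Consequently each coordinate of $X$ is the sum of two independent terms: one bounded in absolute value by $\tau^{1/2}1(J\ne0)$, and a centred normal variable with variance at most one. Since $\pr(J\ne0)\le2e^{1-\tau}$,
\[
E\exp\{(X^{(i)})^2/8\}\le2^{1/2}(1+2e^{1-\tau}e^{\tau/4})<8 .
\]
Jensen's inequality gives $E\exp\{(X^{(i)})^2/24\}\le2$, which implies Assumption \ref{a3}.

Finally, $X$ is a function, not depending on $D$, of $J$, the entries of $G$ in the selected cluster, and the entries of $G$ in no cluster. The data processing inequality and \eqref{kl} give
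\[
{\rm KL}(P_D,P_0)\le\sum_{j=1}^r\frac{\|R_{\mathcal I_j\mathcal I_j}-I\|_F^2}{2k\tau}\le\frac{\pi^2\|D\|_F^2}{2k\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}(i)]
We have $m\ge2p/(3k)$, $\tau-1\le(L-1)/2$ and $p^2/v=ge^{L-1}$. The number of unordered pairs within clusters is therefore
\[
q=\frac{rm(m-1)}2\ge\frac{rp^2}{9k^2}\ge\frac{e^{1-\tau}p^2}{9v}\ge\frac g9\,e^{(L-1)/2}.
\]
Let $s=\lfloor g/36\rfloor$, so that $q/s\ge\max(4,e^{L/2})$. The packing result gives $M$ sets of $s$ pairs, with $\log M\ge sL/9\to\infty$.

For each set, let $D$ be symmetric with entries $\varepsilon=\lambda_*/40$ on the chosen pairs and zero elsewhere. Then $\|D\|_F^2=2s\varepsilon^2\to0$, so Lemma \ref{construct} applies. The characteristic has $p+2s\le g$ nonzero entries, and we obtain a member of $\mathcal P(g,\kappa)$. Because $vt\le4k\tau$,
\[
n\,{\rm KL}(P_D,P_0)\le\frac{\pi^2ns\varepsilon^2}{k\tau}\le\frac{\pi^2sL}{400}\le\frac{\log M}4 .
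\]
For any two of these characteristics, there are at least $s$ entries at which one is zero and the other is at least $\varepsilon$. Their $L_1$ distance is at least $s\varepsilon$. Their Frobenius distance, which equals that of the precision matrices, is at least $s^{1/2}\varepsilon$. Fano's inequality completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{known}(ii) and \ref{general}}
The next lemma follows the convexity argument of Rothman et al.\ (2008) and Molstad and Rothman (2018). It differs in the bound on the plug-in error and in the remainder $w$. A related splitting of the noise was used to lower the lasso tuning parameter by Sun and Zhang (2013) and Bellec et al.\ (2018).

\begin{lemma}\label{basic}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, that $d=(1+|F_A|_1)(1+|F_B|_1)-1\le1/4$, and that for all symmetric $\Delta$,
\begin{equation}\label{noise}
|\tr(W\Delta)|\le(\lambda/2)|A\Delta B|_1+w\|\Delta\|_F .
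\end{equation}
If $\rho^2=(\xi\lambda+w)^2+d\omega\lambda$ is below a constant depending only on $K$, then
\[
\|\tilde\Omega-\Omega_*\|_F^2+\lambda|\tilde\Theta-\Theta_*|_1\le C\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal T(M)=(I+F_A)M(I+F_B)$. Since $A^+A=BB^+=I_p$, we have $\hat A\Omega\hat B=\mathcal T(A\Omega B)$. If every row and column of $M$ has $L_1$ norm at most $x$, then
\[
|F_AM|_1\le x|F_A|_1,\qquad|MF_B|_1\le x|F_B|_1,\qquad|F_AMF_B|_1\le x|F_A|_1|F_B|_1 .
\]
Hence $|\mathcal T(\Theta_*)-\Theta_*|_1\le d\omega$, and $|\mathcal T(M)-M|_1\le|M|_1/4$ for every $M$. With $M=A\Delta B$, it follows that
\[
|\mathcal T(\Theta_*+M)|_1-|\mathcal T(\Theta_*)|_1\ge\tfrac34|M|_1-2|[M]_{\mathcal G}|_1-2d\omega .
\]

Let $f$ be the objective function defining $\tilde\Omega$. If $\|\Delta\|_F\le1/(2K)$, all matrices on the segment from $\Omega_*$ to $\Omega_*+\Delta$ have eigenvalues in $(0,2K]$. A second-order expansion of the log determinant and \eqref{noise} then give
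\[
f(\Omega_*+\Delta)-f(\Omega_*)\ge\frac{\|\Delta\|_F^2}{8K^2}+\frac\lambda4|M|_1-(2\xi\lambda+w)\|\Delta\|_F-2d\omega\lambda .
\]
For small $\rho$, the right side is positive on the sphere $\|\Delta\|_F=1/(2K)$. By convexity, $\Delta=\tilde\Omega-\Omega_*$ lies inside this sphere. At this $\Delta$ the right side is nonpositive, so $\|\Delta\|_F^2+\lambda|M|_1\le C\rho^2$. Finally, $|\tilde\Theta-\Theta_*|_1\le5|M|_1/4+d\omega$.
\end{proof}

\begin{lemma}\label{entry}
Under Assumptions \ref{a1}--\ref{a3}, let $h=\log(e\kappa_1)$. For $z>0$, each entry of $B^+WA^+$ has absolute value at most
\[
C\{\kappa_0(hz/n)^{1/2}+\kappa_0\kappa_1hz/n\}
\]
with probability at least $1-2e^{-z}$. If $X$ is multivariate normal, this holds with $\kappa_0$, $\kappa_1$ and $h$ replaced by one.
\end{lemma}

\begin{proof}
The entry is a centred average of copies of $Y_0Y_1$, where $Y_i=u_i^\T X$, $\|u_i\|_1\le\kappa_i$ and $\|u_i\|_2\le K$. Thus $EY_i^2\le K^3$. With $\sigma_i=K\kappa_i$, convexity gives $E\exp(Y_i^2/\sigma_i^2)\le2$.

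Let $T=\max_iY_i^2/\sigma_i^2$, so that $Ee^T\le4$, and let $x=4\log(e\sigma_1)$. For an integer $l\ge2$,
\begin{align*}
|Y_0Y_1|^l1(T\le x)&\le\sigma_0^2x\,Y_1^2(\sigma_0\sigma_1x)^{l-2},\\
|Y_0Y_1|^l1(T>x)&\le l!(2\sigma_0\sigma_1)^le^{T/2}1(T>x)\le l!(2\sigma_0\sigma_1)^l\sigma_1^{-2}e^T .
\end{align*}
Therefore $E|Y_0Y_1|^l\le C\,l!\,\sigma_0^2x(\sigma_0\sigma_1x)^{l-2}$, and Bernstein's inequality applies. For normal $X$, the same argument holds with $\sigma_0=\sigma_1=2K^{3/2}$.
\end{proof}

\begin{lemma}\label{split}
Under the conditions of Theorem \ref{known}(ii), for large $n$, \eqref{noise} holds with a random $w$ satisfying $Ew^2\le Cg\lambda_*^2$.
\end{lemma}

\begin{proof}
For any $p\times p$ matrix $W'$, let $N=B^{-1}W'A^{-1}$, so that $\tr(W'\Delta)=\tr(NA\Delta B)$. Clipping the entries of $N$ at $\pm\lambda/2$ shows that \eqref{noise} holds with
\[
w=\|W-W'\|_F+K^2\Big\{\sum_{i,j}(|N_{ij}|-\lambda/2)_+^2\Big\}^{1/2}.
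\]
We choose $W'$ in three cases, and use the identity $p^2e^{-L}=gv/e$.

\emph{Case 1: $v=p^2/g$.} Here $t=L=1$. With $W'=0$, we get $Ew^2\le Cp^2/n=Cg\lambda_*^2$.

\emph{Case 2: $v=\kappa^2$ and $t=\log(ev)\le L$.} Take $W'=W$. Since $vtL/n\to0$, Lemma \ref{entry} gives $EN_{ij}^4\le C(vt/n)^2$. For large $K_1$, it also gives $\pr(|N_{ij}|>\lambda/2)\le2e^{-4L}$. By the Cauchy--Schwarz inequality and $v\le e^L$,
\[
Ew^2\le Cp^2(vt/n)e^{-2L}\le Cgvt/n\le Cg\lambda_*^2 .
\]

\emph{Case 3: $v=\kappa^2$ and $t=L$.} Let $x=2K^2L$. Form $X'$ from $X$ by setting to zero the coordinates whose squares exceed $x$, and let $X''=X1(\|X\|_2^2\le px)$. Take $W'$ to be the centred sample average of $X'X''^\T$.

Convexity gives $E\exp\{\|X\|_2^2/(pK^2)\}\le2$. Hence the $(i,j)$ entry of $XX^\T-X'X''^\T$ is $X^{(i)}X^{(j)}$ times the indicator of an event of probability at most $4e^{-2L}$. By the Cauchy--Schwarz inequality,
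\[
E\|W-W'\|_F^2\le Cp^2e^{-L}/n .
\]

The entry $N_{ij}$ is a centred average of copies of $\zeta_{ij}=(B^{-1}X')_i(A^{-\T}X'')_j$. The first factor is bounded by $\kappa x^{1/2}$. The second is bounded by $K(px)^{1/2}$ and has second moment at most $K^3$. Writing $s_{ij}=E\zeta_{ij}^2$ and $V=K^3vx$, we obtain
\[
|\zeta_{ij}|\le K\kappa xp^{1/2},\qquad s_{ij}\le V,\qquad\sum_{i,j}s_{ij}\le K^4E\|X\|_2^4\le Cp^2 .
\]
Set $\theta=(nL/V)^{1/2}$. Then $\theta|\zeta_{ij}-E\zeta_{ij}|/n\le C(pL^2/n)^{1/2}$, which tends to zero because $pL^2/n\le g\lambda_*^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
E\cosh(\theta N_{ij})-1\le\exp(\theta^2s_{ij}/n)-1\le\theta^2s_{ij}e^L/n .
\]
The function $e^{-y}(\cosh y-1)=(1-e^{-y})^2/2$ increases on $[0,\infty)$. It follows that $(|y|-z)_+^2\le2e^{-z}(\cosh y-1)$ for all real $y$ and $z\ge0$. For large $K_1$ we have $\theta\lambda/2\ge2L$, and so
\[
E(|N_{ij}|-\lambda/2)_+^2\le2s_{ij}e^{-L}/n .
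\]
Summing gives $Ew^2\le Cp^2e^{-L}/n\le Cg\lambda_*^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}(ii)]
Apply Lemma \ref{basic} with $d=0$, $\xi\le K^2g^{1/2}$, and $w$ from Lemma \ref{split}. Markov's inequality gives $\rho^2=O_P(g\lambda_*^2)=o_P(1)$ uniformly, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $u$ be a nonzero column of $B$ scaled to unit length, and let $y=\Omega_*u$. The symmetric matrix $M=yu^\T+uy^\T-(u^\T y)uu^\T$ satisfies $Mu=\Omega_*u$ and $\|M\|_F^2\le2\|y\|_2^2\le2K^2$. The corresponding columns of $AMB$ and $\Theta_*$ agree, so their $L_1$ norm is at most $|[AMB]_{\mathcal G}|_1\le2^{1/2}K\xi$. The same argument applies to rows, and proves the bound on $\omega$.

Apply Lemma \ref{entry} with $z=2\log(ab)$. Its first term dominates up to a constant. In case (b) this is assumed; in case (a) it follows from $\xi\ge|\Theta_*|_1/\|\Omega_*\|_F\ge K^{-2}$ and $\xi\lambda\to0$. With probability at least $1-2/(ab)$, all entries of $B^+WA^+$ therefore have absolute value at most $\lambda/2$. Since $\tr(W\Delta)=\tr(B^+WA^+A\Delta B)$, \eqref{noise} then holds with $w=0$.

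Finally, $d=O_P(\delta)$ and $\omega\lambda\le C\xi\lambda\to0$, so Lemma \ref{basic} applies with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{unknown}}
The following lemma treats all tuning parameters at once.

\begin{lemma}\label{path}
Let $\hat A=\hat B=I_p$ and $\log p=o(n)$. Let $X$ be normal and satisfy Assumption \ref{a1}, with its last $\lfloor p/2\rfloor$ coordinates independent and standard normal. Suppose that $q$ specified entries of $\Omega_*$ are at least $\lambda_0/2$, where $q\le p^{2-\eta}$ and $q\lambda_0^2\to0$. Then, with probability tending to one,
\[
\inf_{\lambda>0}\|\tilde\Omega-\Omega_*\|_F^2\ge cq\lambda_0^2 .
\]
\end{lemma}

\begin{proof}
Write $\tilde\Sigma=\tilde\Omega^{-1}$. The optimality conditions give $|\tilde\Sigma_{ij}-S_{ij}|\le\lambda$, with equality if $\tilde\Omega_{ij}\ne0$. We need only consider $\lambda$ for which $\|\tilde\Omega-\Omega_*\|_F\le1/(2K)$, and then
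\[
\|\tilde\Sigma-\Sigma_*\|_F\le2K^2\|\tilde\Omega-\Omega_*\|_F .
\]
It therefore suffices to find $q/2$ entries at which $\tilde\Omega$ or $\tilde\Sigma$ has error at least $c\lambda_0$. Let $\gamma=(\eta/32)^{1/2}$. The events used below do not depend on $\lambda$.

Suppose that $\lambda\ge\gamma\lambda_0$. Chebyshev's inequality gives $\pr(|W_{ij}|>\gamma\lambda_0/2)\le C/\log p$. By Markov's inequality, with probability tending to one, at least half of the $q$ specified entries have $|W_{ij}|\le\gamma\lambda_0/2$. At each such entry, either $\tilde\Omega_{ij}=0$, which is an error of at least $\lambda_0/2$, or $|\tilde\Sigma_{ij}-\Sigma_{*ij}|\ge\lambda-|W_{ij}|\ge\gamma\lambda_0/2$.

Suppose that $\lambda<\gamma\lambda_0$. Choose disjoint sets $\mathcal I$ and $\mathcal J$ of $\lfloor p/4\rfloor$ coordinates each among the last $\lfloor p/2\rfloor$. With probability tending to one, $S_{jj}\ge1/4$ for every $j\in\mathcal J$. Condition on such values of the variables in $\mathcal J$. For fixed $j\in\mathcal J$, the $W_{ij}$ with $i\in\mathcal I$ are then independent $N(0,S_{jj}/n)$ variables. For large $p$, each exceeds $2\gamma\lambda_0$ with probability at least $p^{-16\gamma^2}=p^{-\eta/2}$. The binomial Chernoff bound and a union bound over $j$ show that, with probability tending to one, at least $cp^{2-\eta/2}\ge q$ entries of $W$ exceed $2\gamma\lambda_0$. At each of them $|\tilde\Sigma_{ij}-\Sigma_{*ij}|\ge\gamma\lambda_0$.
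\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
(i) For $\delta\le1/2$, the singular values of $A=(I+F_A)^{-1}\hat A$ and $B=\hat B(I+F_B)^{-1}$ lie in $[1/(2K),2K]$. Hence $\Theta_*$ has bounded spectral norm, $\omega\le Cp^{1/2}$, and $\xi\le Cg^{1/2}$. Apply Theorem \ref{general}(a) with $2K$ in place of $K$.

\smallskip
(ii) Every precision matrix in the class has the form
\begin{equation}\label{product}
\Omega_*=\hat A^{-1}(I+F_A)\Theta_*(I+F_B)\hat B^{-1}.
\end{equation}
We approximate $F_A$ and $F_B$ by Maurey's sampling argument (Pisier, 1981). A matrix $F$ with $|F|_1\le\delta$ is the mean of a random matrix with values in $\{0,\pm\delta e_ie_j^\T\}$. Let $k=1+\lfloor\delta/\lambda_0\rfloor$. The average of $k$ independent copies has expected squared Frobenius distance from $F$ at most $\delta^2/k\le\delta\lambda_0$. Thus one of at most $(2p^2+1)^k$ fixed matrices is this close to $F$.

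Rounding the nonzero entries of $\Theta_*$ to multiples of $\lambda_0$ incurs squared error at most $g\lambda_0^2$, and has at most $(Cp^2/\lambda_0)^g$ possible outcomes. All factors in \eqref{product} and their approximations have bounded spectral norm. The precision matrices in the class are therefore covered by Frobenius balls of radius $C\rho_2$. Since $n\le p^K$, the logarithm of the number of balls is at most $C(g+k)\log p\le Cn\rho_2^2$.

Form a set $\mathcal N$ by choosing one precision matrix of the class from each ball that contains one. Let $\check\Omega$ minimize $\|S-\Omega^{-1}\|_F$ over $\mathcal N$, and write $\check\Sigma=\check\Omega^{-1}$. By Assumption \ref{a1}, inversion changes Frobenius distances by a factor of at most $K^2$. Hence some element of $\mathcal N$ has an inverse $\Sigma_0$ with $\|\Sigma_0-\Sigma_*\|_F\le C\rho_2$.

For a fixed symmetric $M$, diagonalize $\Sigma_*^{1/2}M\Sigma_*^{1/2}$ and use $\log E\exp\{\theta(\chi_1^2-1)\}\le2\theta^2$ for $|\theta|\le1/4$. This gives
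\[
\pr\{\tr(WM)>xK\|M\|_F\}\le\exp(-nx^2/8),\qquad0<x\le1 .
\]
Take $x$ to be a large constant multiple of $\rho_2$, and apply a union bound to $M=\Omega^{-1}-\Sigma_0$ over $\Omega\in\mathcal N$. With probability tending to one, the definition of $\check\Omega$ yields
\[
\|\check\Sigma-\Sigma_*\|_F^2\le\|\Sigma_0-\Sigma_*\|_F^2+2\tr\{W(\check\Sigma-\Sigma_0)\}
\le C\rho_2^2+C\rho_2\|\check\Sigma-\Sigma_*\|_F .
\]
Thus $\|\check\Omega-\Omega_*\|_F\le K^2\|\check\Sigma-\Sigma_*\|_F\le C\rho_2$.

\smallskip
(iii) Let $s\le p^{2-\eta}$ satisfy $s\to\infty$ and $s\lambda_0^2\to0$. Packing among all $p(p-1)/2$ pairs gives $M$ sets of size $s$, with $\log M\ge cs\log p$. For each, let $\Omega_*=I+D$, where $D$ is symmetric and equals $c_0\lambda_0$ on the chosen pairs and zero elsewhere. By \eqref{kl}, $n$ times the divergence from $N(0,I)$ is at most $2n\|D\|_F^2=4c_0^2s\log p$. For a small constant $c_0\le1/2$, Fano's inequality gives lower bounds $cs\lambda_0^2$ for the squared Frobenius error and $cs\lambda_0$ for the $L_1$ error in estimating $\Omega_*$.

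With $s=\lfloor g/4\rfloor$ and $A=B=I$, these models belong to $\mathcal Q(g,\delta)$, which gives the two terms involving $g$. If $\delta/\lambda_0>g$, also take $s=\lfloor\delta/\lambda_0\rfloor$, $A=I$ and $B=\Omega_*^{-1}$. Then $\Theta_*=I$, $F_B=D$ and $|D|_1\le\delta$. This gives the term $\delta\lambda_0$ in $\rho_2^2$.

For the remaining term, let $\ell=\lfloor p/4\rfloor$, $y=\ell^{-1/2}(e_2+\dots+e_{\ell+1})$, and
\[
\Theta_0=I+(e_1y^\T+ye_1^\T)/2 .
\]
Its eigenvalues lie in $[1/2,3/2]$. The triples $(I,I,\Theta_0)$ and $(I,I-\delta e_1e_p^\T,\Theta_0)$ have $|F_B|_1\le\delta$, and their characteristics have at most $p+3\ell+1\le g$ nonzero entries. They give the same distribution of the data, while their characteristics are at $L_1$ distance $\delta(1+\ell^{1/2}/2)$. Under one of them, any estimator errs by at least half this distance with probability at least $1/2$. Taking the larger of the two lower bounds for each loss proves (iii).

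\smallskip
(iv) Suppose first that $\delta p^{1/2}\le g\lambda_0$. Take $A=B=I$ and $\Omega_*=I+D$, where $D$ is symmetric and equals $\lambda_0$ on $\lfloor g/4\rfloor$ pairs among the first $\lfloor p/2\rfloor$ coordinates and zero elsewhere. Lemma \ref{path} gives the lower bound $cg\lambda_0^2\ge c\lambda_0\rho_1/2$.

Otherwise let $m=\lfloor\delta/(\lambda_0\ell^{1/2})\rfloor$, so that $1\le m\le Cp^{1-\eta}$. Let $\mathcal J=\{\ell+2,\dots,\ell+m+1\}$, and set
\[
F=\frac\delta m\sum_{j\in\mathcal J}e_1e_j^\T,\qquad A^\T=B=I-F,\qquad\Omega_*=(I+F)^\T\Theta_0(I+F).
\]
Since $F^2=0$, we have $\Theta_*=\Theta_0$ and $F_A^\T=F_B=F$, with $|F|_1=\delta$. Assumption \ref{a1} holds for small $\delta$, so this triple belongs to $\mathcal Q(g,\delta)$. For large $p$, the last $\lfloor p/2\rfloor$ coordinates of $X$ are independent and standard normal. For $2\le i\le\ell+1$ and $j\in\mathcal J$,
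\[
\Omega_{*ij}=\delta/(2m\ell^{1/2})\ge\lambda_0/2 .
\]
There are $q=m\ell$ such entries, and $c\delta p^{1/2}/\lambda_0\le q\le\delta p^{1/2}/\lambda_0\le p^{2-\eta}$. In particular $q\lambda_0^2\to0$. Lemma \ref{path} gives the lower bound $c\delta p^{1/2}\lambda_0\ge c\lambda_0\rho_1/2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46:3603--3642.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Annals of Statistics}, 44:455--488.
\item Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Information and Inference}, 11:1389--1456.
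\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Molstad, A. J. and Rothman, A. J. (2018). Shrinking characteristics of precision matrix estimators. \emph{Biometrika}, 105:563--574. Statements and numbering refer to arXiv:1704.04820.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.
\item Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electronic Journal of Statistics}, 2:494--515.
\item Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. \emph{Journal of Machine Learning Research}, 14:3385--3418.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
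\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
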